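# Spectral Exploration in Linear Contextual Bandits Achieves Minimax Regret under Partial Diversity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear contextual bandit can have logarithmic regret when its optimal actions span $\mathbb R^d$, while the worst-case regret is of order $d\sqrt T$. We determine the minimax regret between these two extremes. Let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of the second-moment matrix of the optimal action, and let $\kappa$ be the constant in a quadratic growth condition. For i.i.d. action sets with an unknown distribution, we give an algorithm whose regret is at most of order
$$1+\sum_{i=1}^d\frac{\kappa}{\lambda_i}\log\Big(1+\frac{\lambda_i\sqrt T}{\kappa}\Big),$$
where a zero eigenvalue contributes $\sqrt T$. Capped at $T$, this bound is minimax optimal up to a universal constant for every horizon, every $d\ge2$, every $\kappa\ge1$ and every spectrum of trace at most $1/2$. With no growth condition, uniqueness of the optimal action already gives regret $(Cm+o(1))\sqrt T$, where $m$ is the number of zero eigenvalues.

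## 1 Introduction

In personalized decision-making, much of the data needed for learning arrives at no cost. Different users call for different actions, so serving each user well already reveals the reward in many directions. The theory of linear contextual bandits captures this through *diversity conditions*, which require the optimal actions to span the feature space. Such conditions are fragile. They fail if one feature is never used by an optimal action, and they say little at a finite horizon if a direction is supplied only by rare contexts.

Hao, Lattimore and Szepesvári (2020) pointed out this difficulty. Their asymptotic regret constant ignores the context probabilities, and it can jump when one of them reaches zero. They asked how the finite-time regret depends on the instance and its context distribution, and what happens for continuous contexts.

We answer these questions in the minimax sense, over classes of instances described by the spectrum of the optimal actions and a growth constant. Each eigenvalue has its own cost, and the costs add up. The algorithm works in epochs with three stages: it restarts its design, explores with a bonus aimed at poorly covered directions, and refits the model.

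**Our contributions.**

1. We prove a finite-time regret bound that depends on the whole spectrum of the optimal actions. It allows arbitrary compact action sets and contains no extra logarithmic factors. The algorithm does not know the spectrum, and for curved action sets it needs no tuning at all.
2. We prove a matching lower bound at every horizon. We also show that LinUCB with its usual radius can be worse by a factor $\sqrt d$.
3. We show that, whenever the optimal action is unique, the coefficient of $\sqrt T$ is bounded by a constant times the number of directions that optimal actions miss. For full-rank bilinear rewards, this removes the context dimension from the leading term.

**Related works.** The worst-case regret is $\widetilde\Theta(d\sqrt T)$ (Dani et al., 2008; Rusmevichientong and Tsitsiklis, 2010; Abbasi-Yadkori et al., 2011). With $N$ actions per round and oblivious contexts it is $\widetilde O(\sqrt{dT})$, up to factors logarithmic in $N$ (Auer, 2002; Chu et al., 2011). Hanna et al. (2023) obtained $O(d\sqrt{T\log T})$ for i.i.d. action sets, and Jin (2026) studied adaptive ones.

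Faster rates under diversity appear in Goldenshluger and Zeevi (2013), Hao et al. (2020), Wu et al. (2020), Bastani et al. (2021) and Papini et al. (2021). These results rely on a positive smallest eigenvalue. Tirinzoni et al. (2020) gave finite-time guarantees for an asymptotically optimal method with finitely many contexts and actions. For general curved action sets whose optimal actions miss even one direction, we know of no earlier bound that improves on the worst-case order.

The closest work is Chai et al. (2024). They proved dimension-free $\widetilde O(\sqrt T)$ regret at long horizons for pricing with linear demand, where exactly one direction is missed. We use two of their ideas: only nearly singular directions need paid exploration, and a *degenerate dimension* counts those directions. Their method perturbs a scalar price and uses a formula for the optimal price. Neither is available for general action sets. A singular optimal design also underlies square-root regret in linear-quadratic control (Simchowitz and Foster, 2020; Ziemann and Sandberg, 2025).

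Several other tools are borrowed. The untuned form of our index is the reward-biased index of Hung et al. (2021), and it is related to the log-determinant barrier of Foster et al. (2020). Making a design independent of its own rewards goes back to Auer (2002). The induction over epochs follows Agarwal et al. (2014) and Simchi-Levi and Xu (2022). The lower bound uses the van Trees method of Keskin and Zeevi (2014).

**Paper organization.** Section 2 describes the model and Section 3 the algorithm. Section 4 states the results, and Section 5 concludes. The proofs are in the appendices.

**Notation.** The letters $c,C$ denote positive universal constants that may change between occurrences. We write $\|\cdot\|$ for the Euclidean norm, $\|a\|_M^2=a^\top Ma$, and $e_i$ for the standard basis vectors.

## 2 Problem set-up

**Reward model.** In round $t$ the learner sees a nonempty compact subset $A_t$ of the unit ball of $\mathbb R^d$. This set is drawn from an unknown distribution $\nu$, independently of the past. The learner chooses $a_t\in A_t$ and observes
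$$y_t=\langle a_t,\theta\rangle+\xi_t .$$
Given the past, $A_t$ and $a_t$, the noise has mean zero and variance at most one. We assume $\|\theta\|\le1$ unless stated otherwise.

Let $a^\star(A)$ maximize $\langle a,\theta\rangle$ over $A$. All maximizers in this paper are chosen measurably. The regret is
$$R(T)=\mathbb E\sum_{t=1}^T\langle a^\star(A_t)-a_t,\theta\rangle .$$

**Policies.** A policy $\pi$ is a possibly randomized rule that selects $a\in A$. With $A\sim\nu$ and $a^\star=a^\star(A)$, define
$$G(\pi)=\mathbb E\langle a^\star-a,\theta\rangle,\qquad \mu(\pi)=\mathbb E[a-a^\star],\qquad \Sigma(\pi)=\mathbb E[aa^\top].$$

**Spectrum of the optimal actions.** Let $\pi^\star$ be the optimal policy, and let $S^\star=\Sigma(\pi^\star)$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_d\ge0$. Their sum is at most one. The *corank* is the number of zero eigenvalues. The diversity condition of Hao et al. (2020) says that the corank is zero.

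For $\kappa>0$, put
$$\Lambda_\kappa(T;\lambda)=\sum_{i=1}^d\frac{\kappa}{\lambda_i}\log\Big(1+\frac{\lambda_i\sqrt T}{\kappa}\Big)=\sqrt T\sum_{i=1}^d\varphi\Big(\frac{\lambda_i\sqrt T}{\kappa}\Big),$$
where $\varphi(x)=x^{-1}\log(1+x)$ and $\varphi(0)=1$. The function $\varphi$ is decreasing.

## 3 A spectral exploration algorithm

For a threshold $\tau>0$, define
$$D_\tau(S)=\tau\operatorname{tr}(S+\tau I)^{-1},\qquad W_\tau(S)=S^{-1}-(S+\tau I)^{-1},$$
and let $W_\infty(S)=S^{-1}$. The quantity $D_\tau(S)$ is a soft count of the eigenvalues below $\tau$. It is within a factor of two of the degenerate dimension of Chai et al. (2024) at the same threshold. The matrix $W_\tau(S)$ is close to $S^{-1}$ on eigenvalues well below $\tau$ and is much smaller on those well above it.

The algorithm runs in epochs of lengths $n=1,2,4,\dots$, each with three stages.

**Stage 1: Restart.** The design matrix is reset. Only the estimate $\widehat\theta$ is carried over from the previous epoch.

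**Stage 2: Spectral exploration.** The learner adds a quadratic bonus to the estimated reward. The bonus changes every round, but $\widehat\theta$ stays fixed. The actions of an epoch therefore do not depend on that epoch's noise.

**Stage 3: Refit.** The estimate is replaced by the regularized least-squares fit to the epoch's data.

> **Algorithm 1.** Input: weights $\eta_n>0$ and thresholds $\tau_n\in(0,\infty]$. Set $\widehat\theta=0$.
>
> For $n=1,2,4,\dots$:
>
> 1. Set $V_0=I$ and $b_0=0$.
> 2. For rounds $t=1,\dots,n$ of the epoch, set $S_t=V_{t-1}/t$ and play
> $$a_t\in\arg\max_{a\in A_t}\big\{\langle a,\widehat\theta\rangle+\eta_n\,a^\top W_{\tau_n}(S_t)\,a\big\}.$$
> Then set $V_t=V_{t-1}+a_ta_t^\top$ and $b_t=b_{t-1}+y_ta_t$.
> 3. Set $\widehat\theta=V_n^{-1}b_n$.

The *tuned* version uses $\eta_n=n^{-1/2}$ and $\tau_n=\kappa n^{-1/2}$. The *parameter-free* version uses $\eta_n=n^{-1/2}$ and $\tau_n=\infty$. Neither needs $T$, $\nu$ or $S^\star$. As with LinUCB, the index is easy to maximize over a finite set but may be hard to maximize over a general one.

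**Warm start for an unknown scale.** The bound $\|\theta\|\le1$ can be dropped by changing Stage 1. Let $\pi_0$ maximize $\langle a,g\rangle$ for a fresh standard Gaussian vector $g$. Play $\pi_0$ until the sum of $aa^\top$ over these extra rounds dominates $I$. Take this sum as $V_0$ and the corresponding sum of $ya$ as $b_0$.

## 4 Theoretical guarantees

Section 4.1 gives the spectral bound under a growth condition. Section 4.2 removes that condition, and Section 4.3 gives the lower bounds.

### 4.1 Spectral regret upper bound

#### 4.1.1 Assumptions

Our main assumption says that a policy with small regret has nearly the optimal mean action.

**Assumption 1 (Quadratic growth).** Every policy satisfies $\|\mu(\pi)\|^2\le\kappa\,G(\pi)$.

By Jensen's inequality, it follows from the pointwise version below.

**Assumption 2 (Curvature).** Almost surely, $\|a-a^\star\|^2\le\kappa\langle a^\star-a,\theta\rangle$ for all $a\in A$.

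Assumption 2 holds with $\kappa=2/\|\theta\|$ when the action sets are Euclidean balls.

Assumption 1 also follows from the usual margin condition. Suppose the smallest gap between $a^\star$ and another action is at most $x$ with probability at most $Mx$, for all $x>0$. If $\pi$ differs from $\pi^\star$ with probability $p$, then $\|\mu(\pi)\|\le2p$. Taking $x=p/(2M)$ gives $G(\pi)\ge p^2/(4M)$, so $\kappa=16M$ works.

#### 4.1.2 Main result

**Theorem 1 (Spectral upper bound).** For all $T\ge1$, the bound
$$R(T)\le C\big\{1+\Lambda_\kappa(T;\lambda)\big\}$$
holds in each of the following cases:

(a) the tuned algorithm under Assumption 1;

(b) the parameter-free algorithm under Assumption 2.

An eigenvalue below $\kappa/\sqrt T$ costs about $\sqrt T$. A larger one costs $\kappa/\lambda_i$ times a logarithm. In particular, if the corank is $m$, then
$$R(T)\le C\Big\{1+m\sqrt T+\kappa\log\big(1+\sqrt T/\kappa\big)\sum_{i\le d-m}\lambda_i^{-1}\Big\}.$$

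Theorem 1 is also continuous in the context probabilities. Suppose one coordinate direction is supplied only by a context of probability $p$, whose optimal action is that basis vector. This direction costs $(\kappa/p)\log(1+p\sqrt T/\kappa)$, which increases to $\sqrt T$ as $p\to0$.

**Comparison to LinUCB.** LinUCB maximizes $\langle a,\widehat\theta_{t-1}\rangle+\beta\|a\|_{V_{t-1}^{-1}}$, using ridge regression with unit penalty on all past data. With its usual radius, it does not satisfy Theorem 1.

**Proposition 1.** For each $d\ge9$ there is an instance of corank one with the following properties for all large $T$. The parameter-free algorithm has regret at most $C(\sqrt T+d^2\log T)$. LinUCB with any radius $\sqrt{d\log T}\le\beta\le T^{1/4}$ has regret at least $c\sqrt{dT}$.

#### 4.1.3 Small action sets

A different weight improves the dependence on $m$ when the action sets are small.

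**Theorem 2.** Suppose Assumption 1 holds, together with one of the following:

- every action set spans at most $q\ge1$ dimensions;
- every action set has at most $N$ elements, the noise is conditionally $1$-sub-Gaussian, and $q=\log(2N)$.

For any $m\in\{1,\dots,d\}$, Algorithm 1 with $\eta_n=\sqrt{q/(mn)}$ and $\tau_n=\kappa/(n\eta_n)$ satisfies
$$R(T)\le C\Big\{\sqrt{qmT}+\kappa\log(2T)\sum_{i\le d-m}\lambda_i^{-1}\Big\}.$$

### 4.2 Regret upper bound for any instance

For $K>0$, we measure the failure of the two assumptions by
$$\Omega_1(K)=\sup_\pi\Big\{\frac{\|\mu(\pi)\|^2}{K}-G(\pi)\Big\},\qquad \Omega_2(K)=\sup_\pi\Big\{\frac{\mathbb E\|a-a^\star\|^2}{K}-G(\pi)\Big\}.$$
Both functions are nonincreasing, and $0\le\Omega_1\le\Omega_2$. Assumption $i$ implies $\Omega_i(\kappa)=0$.

**Theorem 3 (A general upper bound).** On every instance, the parameter-free algorithm satisfies
$$R(T)\le C\Big\{1+\sum_{t=1}^T\chi_t\Big\},\qquad \chi_t=\inf_{K>0}\Big\{\frac{D_{K/\sqrt t}(S^\star)}{\sqrt t}+\Omega_2(K)\Big\}.$$

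Letting $K\to\infty$ gives $\chi_t\le d/\sqrt t$, so the algorithm keeps the optimal worst-case order. On a fixed instance, the corank eventually replaces $d$.

**Corollary 1 (Corank bound).** Let $\theta\in\mathbb R^d$ be arbitrary. Suppose the optimal action is almost surely unique, and no proper subspace almost surely contains $A$. If the corank is $m$, the parameter-free algorithm with warm start satisfies
$$\limsup_{T\to\infty}R(T)/\sqrt T\le Cm.$$

**Example 1 (Bilinear rewards).** A context $x\in\mathbb R^p$ has a density on the unit ball that is positive near the origin. The learner picks $b$ from a compact subset $\mathcal B$ of the unit ball that spans $\mathbb R^k$. The mean reward is $x^\top\Theta b$, where $\Theta$ has rank $k$. This is a linear bandit with actions $xb^\top$ and $d=pk$.

Since $\Theta^\top x$ has a density that is positive near zero, Lemma 6 shows that the optimal decision $b^\star$ is almost surely unique and that its values span $\mathbb R^k$.

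Let $M$ be in the null space of $S^\star$, so that $x^\top Mb^\star=0$ almost surely. Let $P$ project onto the orthogonal complement of the column space of $\Theta$. Given $\Theta^\top x$, the decision $b^\star$ is fixed and $Px$ has a density on that complement. Hence $PMb^\star=0$ almost surely, and so $PM=0$. The corank is therefore at most $k^2$, and
$$\limsup_{T\to\infty}R(T)/\sqrt T\le Ck^2$$
for every context dimension $p$ and every such set $\mathcal B$.

### 4.3 Minimax lower bound

Fix $\ell_1\ge\dots\ge\ell_d\ge0$ with $\sum_i\ell_i\le1/2$. Let $\mathfrak M(\kappa,\ell)$ be the class of instances that have standard Gaussian noise, satisfy Assumption 2, and have $\lambda_i\ge\ell_i$ for all $i$.

**Theorem 4 (Lower bounds).**

(a) For all $d\ge2$, $\kappa\ge1$ and $T\ge1$, every algorithm satisfies
$$\sup_{\mathfrak M(\kappa,\ell)}R(T)\ge c\,\min\{T,\ \Lambda_\kappa(T;\ell)\}.$$
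This holds even if the algorithm knows $\nu$, $\kappa$, $\ell$ and $T$.

(b) Let $1\le m\le d-2$. For every algorithm that does not depend on the horizon, some instance of corank $m$ meets the conditions of Corollary 1 and has $\limsup_T R(T)/\sqrt T\ge cm$.

In part (a) we have $\Lambda_\kappa(T;\ell)\ge2\log(3/2)$, and the regret never exceeds $2T$. Theorems 1 and 4 therefore give
$$\inf_{\text{algorithms}}\ \sup_{\mathfrak M(\kappa,\ell)}R(T)\ \asymp\ \min\Big\{T,\ \sum_{i=1}^d\frac{\kappa}{\ell_i}\log\Big(1+\frac{\ell_i\sqrt T}{\kappa}\Big)\Big\}$$
with universal constants. The parameter-free algorithm attains this rate on all of these classes at once. The same rate holds for the larger classes defined by Assumption 1, where the tuned algorithm attains it.

## 5 Conclusion

Under quadratic growth, the minimax regret of a linear contextual bandit is a sum over the spectrum of its optimal actions. One formula covers full diversity, no diversity and every case in between.

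The optimality proved here is over classes of instances. Instances with more structure, such as a positive minimum gap, can have smaller regret. Our constants are large and have not been optimized. We leave open how to adapt to an unknown $\kappa$ under Assumption 1 alone, and how to treat action sets that are not identically distributed.

## Appendix A. Proof of the upper bounds

### A.1 Overview

We state four lemmas about a single epoch and use them to show that the error of the estimate contracts from one epoch to the next. The lemmas are proved in Sections A.2–A.5.

#### A.1.1 Analysis of one epoch

Fix an epoch of length $n$. Condition on all earlier epochs and, if there is a warm start, on its actions but not its rewards. Then $\widehat\theta$ and $V_0\succeq I$ are fixed. Write $\eta=\eta_n$, fix $K>0$, and set
$$\tau=K/(n\eta).$$
We treat two cases together.

- **Case T.** The algorithm uses $\tau_n=\tau$. Put $z=\Omega_1(K)$.
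- **Case F.** The algorithm is parameter-free, and $K$ appears only in the analysis. Put $z=\Omega_2(K/4)$.

In both cases, every policy satisfies
$$\|\mu(\pi)\|^2/K\le G(\pi)+z.\tag{A.1}$$

We measure the error of the current estimate by
$$u=\sup_\pi\big\{|\langle\widehat\theta-\theta,\mu(\pi)\rangle|-\tfrac14G(\pi)\big\}\ge0.$$
Let $u^+$ be the same quantity for the estimate produced at the end of the epoch.

Write $D=D_\tau$, $W_t=W_\tau(S_t)$ and $S_{n+1}=V_n/(n+1)$. Let $\pi_t$ be the index rule of round $t$, viewed as a policy. It is random through $S_t$. Define
$$w_t=\eta\operatorname{tr}\big(W_t\Sigma(\pi_t)\big),\qquad h_t=8u+2z+10w_t,\qquad \delta_t=\eta D(S_t),\qquad \delta^\star=\eta D(S^\star).$$
Let $w$, $H$ and $\delta$ be the averages over $t\le n$ of $\mathbb Ew_t$, $\mathbb Eh_t$ and $\mathbb E\delta_t$. They are finite because $W_t\preceq tI$.

**Lemma 1 (Regret and coverage).** For every $t\le n$ and every policy $\pi$,
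$$G(\pi_t)+\eta\operatorname{tr}\big(W_t\Sigma(\pi)\big)\le6G(\pi)+h_t.$$

Taking $\pi=\pi^\star$ gives
$$G(\pi_t)\le h_t,\qquad \eta\operatorname{tr}(W_tS^\star)\le h_t.\tag{A.2}$$
In particular, the expected regret of Stage 2 is at most $nH$.

**Lemma 2 (Spectrum of the design).** For every $L\ge1$, we have $\delta\le L\delta^\star+H/L$.

**Lemma 3 (Cost of exploration).** We have $H\le16u+4z+22400\,\delta$.

**Lemma 4 (Error of the next estimate).** For $0<\alpha\le1/28$,
$$\mathbb Eu^+\le6\alpha H+(2\delta+r)/\alpha.$$
One may take $r=0$ if $\eta=n^{-1/2}$, and $r=Cq/(n\eta)$ under the conditions of Theorem 2.

#### A.1.2 Proof of Theorems 1–3

**Step 1: Contraction.** Take $L=2^{20}$ and $\alpha=1/1536$. Since $22400/L\le1/2$, Lemmas 2 and 3 give
$$H\le32u+8z+C\delta^\star.\tag{A.3}$$
Since $6\alpha=1/256$ and $2/(\alpha L)\le1/256$, Lemmas 2 and 4 give
$$\mathbb Eu^+\le H/128+C(\delta^\star+r)\le u/4+C\varepsilon_n,\qquad \varepsilon_n:=\delta^\star+z+r.\tag{A.4}$$

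**Step 2: Summing over epochs.** Let $U_j$ be $2^j$ times the unconditional mean of $u$ in the epoch of length $2^j$. By (A.4),
$$U_{j+1}\le U_j/2+C2^j\varepsilon_{2^j}.$$
The first estimate is zero and $G(\pi)=-\langle\theta,\mu(\pi)\rangle$, so $U_0\le\frac32\|\theta\|$.

The epochs with $2^j\le T$ cover the first $T$ rounds, and the regret of each round is nonnegative. Summing the recursion and using (A.3) gives
$$R(T)\le C\Big\{\|\theta\|+\sum_{j:\,2^j\le T}2^j\varepsilon_{2^j}\Big\}.\tag{A.5}$$
If a warm start is used, its regret must be added. We will also use that every nonnegative nonincreasing function $f$ satisfies
$$\sum_{j:\,2^j\le T}2^jf(2^j)\le2\sum_{t\le T}f(t).\tag{A.6}$$

**Step 3: Choosing $K$.** When $\eta=n^{-1/2}$, we have $r=0$ and
$$\delta^\star=\frac{D_{K/\sqrt n}(S^\star)}{\sqrt n}=\sum_{i=1}^d\frac{K}{n\lambda_i+K\sqrt n},$$
which is decreasing in $n$.

For Theorem 1(a), use Case T with $K=\kappa$, so that $z=0$. The result follows from (A.5), (A.6) and
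$$\sum_{t\le T}\frac{\kappa}{t\lambda_i+\kappa\sqrt t}\le\int_0^T\frac{\kappa\,dt}{t\lambda_i+\kappa\sqrt t}=2\sqrt T\,\varphi\Big(\frac{\lambda_i\sqrt T}{\kappa}\Big).$$

For Theorem 3, use Case F and optimize $K$ separately in each epoch. Since $D_{4\tau}\le4D_\tau$, we have $\inf_K\varepsilon_n\le4\chi_n$. The sequence $\chi_n$ is nonincreasing, so (A.6) applies. Theorem 1(b) follows by taking $K=\kappa$ in $\chi_t$.

For Theorem 2, use Case T with $K=\kappa$. Then $z=0$ and $\eta\tau=\kappa/n$, so
$$\varepsilon_n\le m\eta+\frac\kappa n\sum_{i\le d-m}\lambda_i^{-1}+\frac{Cq}{n\eta}.$$
Substituting $\eta=\sqrt{q/(mn)}$ in (A.5) completes the proof. ∎

#### A.1.3 Proof of Corollary 1

By Lemma 6 and the spanning assumption, $\Sigma(\pi_0)\succ0$. By the law of large numbers, there is a $k$ such that $k$ rounds of $\pi_0$ produce a matrix dominating $I$ with probability at least $1/2$. Each warm start thus has expected length at most $2k$. Together the warm starts cost $O(k\|\theta\|\log T)=o(\sqrt T)$.

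By (A.5), it remains to show that $\limsup_t\sqrt t\,\chi_t\le m$. Fix $\tau>0$ and take $K=\tau\sqrt t$. Then
$$\sqrt t\,\chi_t\le D_\tau(S^\star)+\frac1\tau\,\mathbb E\max_{a\in A}\big\{\|a-a^\star\|^2-K\langle a^\star-a,\theta\rangle\big\}.$$
The maximum lies in $[0,4]$. It tends to zero almost surely as $K\to\infty$, because $A$ is compact and $a^\star$ is unique. Dominated convergence gives $\limsup_t\sqrt t\,\chi_t\le D_\tau(S^\star)$. Finally, $D_\tau(S^\star)\to m$ as $\tau\to0$. ∎

### A.2 Proof of Lemma 1, regret and coverage

Draw a fresh set $A\sim\nu$. Let $a$ be the action of $\pi$ and $b$ the action of $\pi_t$. Expectations in this proof are over this draw only. By the definition of $u$,
$$\mathbb E\langle a-b,\widehat\theta\rangle=G(\pi_t)-G(\pi)+\langle\widehat\theta-\theta,\mu(\pi)-\mu(\pi_t)\rangle\ge\tfrac34G(\pi_t)-\tfrac54G(\pi)-2u.$$
Since $b$ maximizes the index, with $B=W_{\tau_n}(S_t)$ we obtain
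$$\tfrac34G(\pi_t)+\eta\,\mathbb E\big[\|a\|_B^2-\|b\|_B^2\big]\le\tfrac54G(\pi)+2u.\tag{A.7}$$

In Case T we have $B=W_t$, and multiplying (A.7) by $4/3$ proves the claim.

In Case F we have $B=S_t^{-1}$. Let $s>0$ and $\omega=1/s-1/(s+\tau)$, so that $(1/s+1/\tau)\,\omega=1/s^2$. For real $x,y$ and $e=x-y$,
$$\frac{x^2-y^2}{s}=\frac{e^2+2ye}{s}\ \ge\ \frac{e^2}{2s}-\frac{e^2}{2\tau}-2\omega y^2\ \ge\ \frac{\omega x^2}{4}-\frac{5\omega y^2}{2}-\frac{e^2}{2\tau}.$$
The first inequality uses $2|ye|/s\le\frac12(1/s+1/\tau)e^2+2\omega y^2$. The second uses $1/s\ge\omega$ and $e^2\ge x^2/2-y^2$.

Apply this in an eigenbasis of $S_t$. Since $\eta/\tau=1/K$ in Case F,
$$\eta\,\mathbb E\big[\|a\|_B^2-\|b\|_B^2\big]\ge\frac\eta4\operatorname{tr}\big(W_t\Sigma(\pi)\big)-\frac52w_t-\frac{\mathbb E\|a-b\|^2}{2K}.$$
By the definition of $z$,
$$\frac{\mathbb E\|a-b\|^2}{2K}\le\frac{\mathbb E\|a-a^\star\|^2+\mathbb E\|b-a^\star\|^2}{K}\le\frac{G(\pi)+G(\pi_t)+2z}{4}.$$
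Substituting into (A.7) and multiplying by four gives $2G(\pi_t)+\eta\operatorname{tr}(W_t\Sigma(\pi))\le6G(\pi)+h_t$. ∎

### A.3 Proof of Lemma 2, spectrum of the design

Let $v$ be a unit eigenvector of $S_t$ with eigenvalue $s$, and put $\sigma=v^\top S^\star v$. Then
$$\frac{\tau}{s+\tau}\le L\,\frac{\tau}{\sigma+\tau}+\frac1L\cdot\frac{\tau\sigma}{s(s+\tau)}.$$
Indeed, the first term on the right suffices if $\sigma\le Ls$, and the second suffices otherwise. Jensen's inequality gives $(\sigma+\tau)^{-1}\le v^\top(S^\star+\tau I)^{-1}v$. Summing over an orthonormal eigenbasis yields
$$D(S_t)\le L\,D(S^\star)+\operatorname{tr}(W_tS^\star)/L.$$
Multiply by $\eta$, apply (A.2), and average over $t$. ∎

### A.4 Proof of Lemma 3, cost of exploration

A direct potential argument would lose a factor $\log n$. To avoid this, we apply Lemma 1 to the algorithm's own average policy, which limits how far the potential can fall after any given round.

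Let $\psi(S)=\log\det(I+\tau S^{-1})$. Both $\psi$ and $D$ are convex, since they are traces of convex scalar functions. The gradient of $\psi$ is $-W_\tau(S)$, and $D$ is decreasing in the semidefinite order. If $S$ has eigenvalues $s_i$ and $M\ge1$, then
$$\psi(S/M)-\psi(S)=\sum_i\log\frac{s_i+M\tau}{s_i+\tau}\le(M-1)D(S).\tag{A.8}$$

**Step 1: One round.** Put $\widetilde S=S_t+a_ta_t^\top/t=(1+1/t)S_{t+1}$. Let
$$x=a_t^\top S_t^{-1}a_t/t,\qquad x'=a_t^\top(S_t+\tau I)^{-1}a_t/t.$$
Since $V_{t-1}\succeq I$, we have $0\le x'\le x\le1$. By the matrix determinant lemma,
$$\psi(S_t)-\psi(\widetilde S)=\log\frac{1+x}{1+x'}\ge\frac{x-x'}{2}=\frac{\|a_t\|_{W_t}^2}{2t}.$$
By (A.8), $\psi(S_{t+1})-\psi(\widetilde S)\le D(\widetilde S)/t\le D(S_t)/t$. Therefore
$$\tfrac12\|a_t\|_{W_t}^2\le t\big\{\psi(S_t)-\psi(S_{t+1})\big\}+D(S_t).$$
The set $A_t$ is independent of $S_t$, so $\eta\,\mathbb E\|a_t\|_{W_t}^2=\mathbb Ew_t$. Summation by parts gives
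$$\frac w2\le\frac\eta n\sum_{t=1}^n\mathbb E\big[\psi(S_t)-\psi(S_{n+1})\big]+\delta.\tag{A.9}$$

**Step 2: The average policy.** Let $\bar\pi$ draw $t$ uniformly from $\{1,\dots,n\}$ and then follow an independent copy of $\pi_t$. By (A.2), $G(\bar\pi)\le H$. Moreover,
$$\bar S:=\mathbb ES_{n+1}=\frac{V_0+n\Sigma(\bar\pi)}{n+1}\preceq S_t+\Sigma(\bar\pi)\qquad\text{for all }t\le n.$$
Convexity and (A.8) give
$$\begin{aligned}\psi(S_t)-\psi(\bar S)&\le\operatorname{tr}\big(W_t(\bar S/M-S_t)\big)+(M-1)D(\bar S)\\&\le\operatorname{tr}\big(W_t\Sigma(\bar\pi)\big)/M+(M-1)D(\bar S).\end{aligned}\tag{A.10}$$
By Lemma 1, $\eta\operatorname{tr}(W_t\Sigma(\bar\pi))\le6H+h_t$.

Next, $S_{n+1}\succeq\frac t{n+1}S_t$ implies $\frac t{n+1}D(S_{n+1})\le D(S_t)$. Averaging over $t$ and using Jensen's inequality gives
$$\eta D(\bar S)\le\eta\,\mathbb ED(S_{n+1})\le2\delta.$$

**Step 3: Closing the inequality.** Jensen's inequality also gives $\mathbb E\psi(S_{n+1})\ge\psi(\bar S)$. Combining this with (A.9) and (A.10), we get $w/2\le7H/M+2M\delta$. Hence
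$$H=8u+2z+10w\le8u+2z+140H/M+40M\delta.$$
Take $M=280$ and rearrange. ∎

### A.5 Proof of Lemma 4, error of the next estimate

**Step 1: Second moment.** Let $\mathcal G$ be generated by the earlier epochs and by all action sets and auxiliary Gaussian vectors of this epoch. Every action of the epoch is $\mathcal G$-measurable. Future action sets are independent of past rewards. Given $\mathcal G$, the noises of the epoch are therefore still martingale differences with variance at most one.

Let $\Delta=V_n^{-1}b_n-\theta$. With the ordinary restart, $\Delta=V_n^{-1}(\sum_s\xi_sa_s-\theta)$ and $\theta\theta^\top\preceq I$. With the warm start, $\Delta=V_n^{-1}\sum_s\xi_sa_s$, where the sum includes the extra rounds. In both cases,
$$\mathbb E[\Delta\Delta^\top\mid\mathcal G]\preceq V_n^{-1}\preceq S_t^{-1}/t\qquad\text{for all }t\le n.$$

**Step 2: Splitting the error.** Fix $t\le n$ and write $\Delta=\Delta'+\Delta''$, where
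$$\Delta'=\tau(S_t+\tau I)^{-1}\Delta,\qquad \Delta''=S_t(S_t+\tau I)^{-1}\Delta.$$
Put $\zeta=W_t^{-1/2}\Delta'$. Since $W_t=\tau S_t^{-1}(S_t+\tau I)^{-1}$, Step 1 gives
$$\mathbb E[\zeta\zeta^\top\mid\mathcal G]\preceq\frac{\tau(S_t+\tau I)^{-1}}{t}\preceq\frac It,\qquad \mathbb E\big[\|\Delta''\|^2\mid\mathcal G\big]\le\frac{D(S_t)}{\tau t}.\tag{A.11}$$
With the convention $0/0=0$, define
$$X_t=\int\sup_{a\in A}\frac{\langle\Delta',a\rangle^2}{\|a\|_{W_t}^2}\,\nu(dA).$$

Let $\pi$ be any policy. We bound the part $\Delta'$ by coverage. Young's inequality, Lemma 1 and (A.2) give
$$|\langle\Delta',\mu(\pi)\rangle|\le\alpha\eta\operatorname{tr}\big(W_t(\Sigma(\pi)+S^\star)\big)+\frac{X_t}{2\alpha\eta}\le\alpha\big\{6G(\pi)+2h_t\big\}+\frac{X_t}{2\alpha\eta}.$$
We bound the part $\Delta''$ by growth. Young's inequality and (A.1) give
$$|\langle\Delta'',\mu(\pi)\rangle|\le\alpha\big\{G(\pi)+z\big\}+\frac{K\|\Delta''\|^2}{4\alpha}.$$
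Since $7\alpha\le1/4$ and $z\le h_t$, it follows that
$$u^+\le3\alpha h_t+\frac{X_t}{2\alpha\eta}+\frac{K\|\Delta''\|^2}{4\alpha}.$$

Multiply by $t$, take expectations, and sum over $t\le n$. Using $\sum_{t\le n}t\ge n^2/2$, (A.11) and $K/\tau=n\eta$, we obtain
$$\mathbb Eu^+\le6\alpha H+\frac{\delta}{2\alpha}+\frac1{\alpha n^2\eta}\sum_{t=1}^nt\,\mathbb EX_t.\tag{A.12}$$

**Step 3: Bounding $X_t$.** By Cauchy–Schwarz, $X_t\le\|\zeta\|^2$, so $t\,\mathbb EX_t\le\mathbb ED(S_t)$. If $\eta=n^{-1/2}$, the last term of (A.12) is then at most $\delta/\alpha$. This proves the claim with $r=0$.

Under the conditions of Theorem 2, it suffices to show that $t\,\mathbb EX_t\le Cq$.

Suppose first that $A$ spans at most $q$ dimensions. The supremum in $X_t$ is then at most the squared length of the projection of $\zeta$ onto $W_t^{1/2}\operatorname{span}(A)$. By (A.11), its mean is at most $q/t$.

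Suppose next that $|A|\le N$ and the noise is sub-Gaussian. For $a\in A$, put $v=\tau(S_t+\tau I)^{-1}a$. Then
$$\langle\Delta',a\rangle=\sum_s\xi_s\,v^\top V_n^{-1}a_s-v^\top V_n^{-1}\theta.$$
Given $\mathcal G$, the sum is sub-Gaussian with variance proxy at most $\|v\|_{V_n^{-1}}^2\le\|a\|_{W_t}^2/t$. The square of the last term obeys the same bound. The maximum of the squares of $N$ variables that are $1$-sub-Gaussian has mean at most $C\log(2N)$. This gives $t\,\mathbb EX_t\le Cq$. ∎

## Appendix B. Proof of the lower bounds

### B.1 A family of instances

Let
$$A^\circ=\big\{(-4\|v\|^2,v):v\in\mathbb R^{d-1},\ \|v\|\le1/8\big\},$$
where the coordinates of $v$ are indexed by $2,\dots,d$. The action set is $A^\circ$ with probability $1/2$, is $\{e_i\}$ with probability $\ell_i$ for each $i\le d$, and is $\{0\}$ otherwise. The noise is standard Gaussian. The parameter is
$$\theta=\big(1/(2\kappa),\vartheta\big),\qquad \|\vartheta\|\le1/(2\kappa).$$

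On $A^\circ$ the mean reward is $\langle v,\vartheta\rangle-2\|v\|^2/\kappa$. It is maximized at the feasible point $v^\star=\kappa\vartheta/4$, and the gap of $v$ is $2\|v-v^\star\|^2/\kappa$. Also,
$$\|a-a^\star\|^2\le\big(1+16\|v+v^\star\|^2\big)\|v-v^\star\|^2\le2\|v-v^\star\|^2.$$
Thus Assumption 2 holds. Since $S^\star\succeq\operatorname{diag}(\ell)$, all of these instances belong to $\mathfrak M(\kappa,\ell)$.

For a set $P\subseteq\{2,\dots,d\}$ we define a prior. Put
$$s_i=\ell_i+\kappa/\sqrt T,\qquad \rho_i^2=s_i/(8\kappa^2).$$
The coordinates $\vartheta_i$ with $i\in P$ are independent, with densities $\rho_i^{-1}\cos^2(\pi x/(2\rho_i))$ on $[-\rho_i,\rho_i]$. The other coordinates are fixed. The $i$th density has Fisher information $\pi^2/\rho_i^2\le80\kappa^2/s_i$.

**Lemma 5.** If this prior is supported in $\{\|\vartheta\|\le1/(2\kappa)\}$, the Bayes regret of every algorithm is at least
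$$c_0\sqrt T\sum_{i\in P}\varphi(\ell_i\sqrt T/\kappa),\qquad c_0=1/2592.$$

*Proof.* Let $v_t$ be the point that the algorithm would choose in round $t$ if offered $A^\circ$. The Bayes regret is $\sum_{i\ge2}R_i$, where
$$R_i=\frac1\kappa\sum_{t\le T}\mathbb E(v_{t,i}-v_i^\star)^2.$$
Fix $i\in P$. The score for $\vartheta_i$ from the rounds before $t$ is $\sum_{j<t}a_{j,i}\xi_j$. Its Fisher information, averaged over the prior, is
$$(t-1)\ell_i+\frac12\sum_{j<t}\mathbb Ev_{j,i}^2\le(t-1)\ell_i+\kappa R_i+(t-1)\frac{\kappa^2\rho_i^2}{16}\le\kappa R_i+2(t-1)s_i.$$

Apply Lemma 7 to the estimator $4v_{t,i}/\kappa$, conditionally on the other coordinates of $\vartheta$. Then average over those coordinates using Jensen's inequality. This gives
$$R_i\ge\frac\kappa{16}\sum_{t=1}^T\frac1{80\kappa^2/s_i+\kappa R_i+2(t-1)s_i}\ge\frac{\kappa}{32s_i}\log\Big(1+\frac{2Ts_i}{80\kappa^2/s_i+\kappa R_i}\Big).$$
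With $x=s_iR_i/\kappa$ and $y=s_i\sqrt T/\kappa\ge1$, this reads
$$x\ge\frac1{32}\log\Big(1+\frac{2y^2}{80+x}\Big).$$

If $x\le y$, then $80+x\le81y$, and concavity of the logarithm gives $x\ge\log(1+y)/1296$. If $x>y$, the same bound is immediate. Hence $R_i=\sqrt T\,x/y\ge\sqrt T\varphi(y)/1296$.

Finally, $y=1+b$ with $b=\ell_i\sqrt T/\kappa$, and $\varphi(1+b)\ge\varphi(b)/2$. For $b\le1$ this holds because $\varphi(2)>1/2$. For $b\ge1$ it holds because $1+b\le2b$. ∎

### B.2 Proof of Theorem 4(a)

Set the coordinates of $\vartheta$ outside $P$ to zero. If $|P|\kappa\le\sqrt T$, then $\sum_{i\in P}\rho_i^2\le3/(16\kappa^2)$, so Lemma 5 applies.

Suppose first that $(d-1)\kappa\le\sqrt T$, and take $P=\{2,\dots,d\}$. The omitted term $i=1$ is the smallest term of $\Lambda_\kappa(T;\ell)$. The Bayes regret is therefore at least $c_0\Lambda_\kappa(T;\ell)/2$.

Suppose now that $(d-1)\kappa>\sqrt T$. Put
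$$p=\min\{\lfloor d/2\rfloor,\lfloor\sqrt T\rfloor\},\qquad \kappa'=\min\{\kappa,\sqrt T/p\}.$$
Then $1\le\kappa'\le\kappa$, $p\kappa'\le\sqrt T$ and $\kappa'\ge\sqrt T/d$. Let $P$ be the last $p$ indices. For $i\in P$ we have $\ell_i\le1/(2i)\le1/d$, so $\ell_i\sqrt T/\kappa'\le1$.

Apply Lemma 5 with $\kappa'$ in place of $\kappa$, noting that $\mathfrak M(\kappa',\ell)\subseteq\mathfrak M(\kappa,\ell)$. The Bayes regret is at least
$$c_0\,p\sqrt T\log2\ge c\min\{d\sqrt T,T\}.$$
Since $\Lambda_\kappa(T;\ell)\le d\sqrt T$, the claim follows. ∎

### B.3 Proof of Theorem 4(b)

Take $\kappa=1$. Let $\ell_i=1/(2d)$ for $i\le d-m-1$ and $\ell_i=0$ otherwise. Let $\mathcal O$ be the set of $\vartheta$ that are supported on the last $m+1$ coordinates and satisfy $0<\|\vartheta\|<1/2$. For such $\vartheta$,
$$S^\star=\operatorname{diag}(\ell)+\tfrac12\,a^\star(A^\circ)a^\star(A^\circ)^\top$$
has corank exactly $m$, and the conditions of Corollary 1 hold.

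Consider any open ball in $\mathcal O$. Rotations of the last $m+1$ coordinates preserve $\nu$, so we may assume that its center is a multiple of $e_d$. Let $P$ consist of the other $m$ of these coordinates, and fix the remaining coordinates at the center. Since $\rho_i=O(T^{-1/4})$ for $i\in P$, the prior is supported in the ball for large $T$. By Lemma 5, for each large $T$ some point of the ball has $R(T)\ge c_0m\sqrt T$.

For fixed $T$, the regret is continuous in $\vartheta$. Indeed, the gaps are bounded and uniformly continuous in $\vartheta$, and the law of the trajectory is continuous in total variation. Hence the sets
$$F_k=\big\{\vartheta\in\mathcal O:R(T)\le\tfrac12c_0m\sqrt T\text{ for all }T\ge k\big\}$$
are closed in $\mathcal O$ and have empty interior. By the Baire category theorem, some $\vartheta$ lies in none of them. ∎

### B.4 Proof of Proposition 1

With probability $1/2$, offer the parabola $\{-4v^2e_1+ve_2:|v|\le1/8\}$. Otherwise offer $\{e_i\}$ for a uniformly random $i\ne2$. Take $\theta=e_1/2$ and standard Gaussian noise. The gap of $v$ is $2v^2$, so Assumption 2 holds with $\kappa=1$. The matrix $S^\star$ has one zero eigenvalue, and the others equal $1/(2d-2)$. Theorem 1 gives the upper bound.

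For LinUCB, the design matrix is block diagonal, so the first two coordinates form a separate regression. Below, $V_t$, $\widehat\theta_t$ and $\theta$ refer to that block. Since $\beta\ge3\sqrt{\log T}$, Lemma 8 and the law of large numbers show that, for large $T$, the following both hold with probability at least $1/2$:

- $\|\widehat\theta_t-\theta\|_{V_t}\le\beta/2$ for all $t\le T$;
- the parabola is offered at least $T/4$ times.

Work on this event, and let $J=\max\{\beta^2,(V_T)_{22}\}$. A point $a$ of the parabola has $\|a\|_{V_{t-1}^{-1}}\ge|v|/\sqrt J$. The feasible point $v=\beta/(8\sqrt J)$ thus has index at least
$$-2v^2+\frac{\beta v}{2\sqrt J}=\frac{\beta^2}{32J}.$$
The chosen point has index at most $\frac32\beta\|a_t\|_{V_{t-1}^{-1}}$. Hence $\|a_t\|_{V_{t-1}^{-1}}\ge\beta/(48J)$ whenever the parabola is offered. The second part of Lemma 8 gives
$$\frac T4\Big(\frac{\beta}{48J}\Big)^2\le4\log(1+T),$$
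so $J\ge c\beta\sqrt{T/\log T}$. For large $T$ this exceeds $\beta^2$, and therefore $J=(V_T)_{22}$. The regret on the event is $2(J-1)\ge c\sqrt{dT}$. ∎

## Appendix C. Technical lemmas

**Lemma 6 (Maximizers span).** Let $A\subset\mathbb R^d$ be nonempty and compact. For almost every $g$, the function $\langle a,g\rangle$ has a unique maximizer $a(g)$ over $A$. If $\langle v,a(g)\rangle=0$ for almost every $g$ near the origin, then $v$ is orthogonal to $A$.

*Proof.* The function $f(g)=\max_{a\in A}\langle a,g\rangle$ is convex and Lipschitz, so it is differentiable almost everywhere. Every maximizer is a subgradient, so at such points $a(g)=\nabla f(g)$ is unique. By homogeneity, the hypothesis gives $\langle v,\nabla f\rangle=0$ almost everywhere on $\mathbb R^d$. A Lipschitz function with this property is constant in the direction $v$. Hence $f(v)=f(-v)=f(0)=0$. ∎

**Lemma 7 (van Trees inequality; Gill and Levit, 1995).** Let a scalar parameter $x$ have an absolutely continuous prior density on a compact interval. Suppose this density vanishes at the endpoints and has Fisher information $J$. Suppose the likelihood is absolutely continuous in $x$, with a mean-zero score and Fisher information $\mathcal I(x)$. Then every estimator satisfies
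$$\mathbb E(\widehat x-x)^2\ge\frac1{J+\mathbb E\,\mathcal I(x)}.$$

**Lemma 8 (Abbasi-Yadkori et al., 2011, Theorem 2 and Lemma 11).** Suppose $\|a_t\|\le1$, $\|\theta\|\le1$, and the noise is conditionally $1$-sub-Gaussian. Let $V_t=I+\sum_{s\le t}a_sa_s^\top$ and $\widehat\theta_t=V_t^{-1}\sum_{s\le t}y_sa_s$. With probability at least $1-\gamma$, for all $t$,
$$\|\widehat\theta_t-\theta\|_{V_t}\le1+\sqrt{2\log(1/\gamma)+\log\det V_t}.$$
Moreover, $\sum_{t\le T}\|a_t\|^2_{V_{t-1}^{-1}}\le2\log\det V_T$ always holds.
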